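# Cutting-plane rank in integer programs with bounded subdeterminants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook, Gerards, Schrijver and Tardos bounded the Chvátal rank of an integral matrix in terms of its number $n$ of columns and its largest subdeterminant $\Delta$. For $\Delta=1$ the rank is zero. We show that the dependence on $n$ cannot be removed for any $\Delta\ge2$, and that for $\Delta=2$ the largest possible rank is $\Theta(n^2)$. The lower bound is attained by the stable set problem on a bipartite graph with one triangle added. The upper bound is a reduction to polytopes in the unit cube, combined with a recent theorem of Del Pia. For general $\Delta\ge2$ we prove a lower bound of order $\sqrt\Delta\,n^2$, and we show that facets of the integer hull can require coefficients $2^{\Omega(n)}$ already for $\Delta=2$. Finally, for each fixed $t$ there is a constant $\Delta_t$ such that some polytopes with subdeterminants at most $\Delta_t$ need $\Omega(n)$ rounds of $t$-dimensional lattice cuts. The case $t=1$ is that of split cuts.

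*Key words:* Integer Linear Programming, Chvátal Rank, Split Rank, Subdeterminants, Stable Sets.

## 1. Introduction

If the subdeterminants of an integral matrix $A$ are small, must the integer hull of $\{x: Ax\le b\}$ be reached after few rounds of cutting planes? Hoffman and Kruskal [17] proved that no rounds are needed when $A$ is totally unimodular and $b$ is integral. Edmonds and Johnson [12] and Gerards and Schrijver [15] found classes of matrices for which one round suffices. For an arbitrary matrix with $n$ columns and largest subdeterminant $\Delta$, Cook, Gerards, Schrijver and Tardos [6, Theorem 10] gave the bound $2^{n^3+1}n^{5n}\Delta^{n+1}$, valid for every $b$.

A bound in terms of $\Delta$ alone would be a quantitative Hoffman–Kruskal theorem. It would also give short optimality certificates for integer programs with bounded subdeterminants. Such programs are solvable in polynomial time for $\Delta=2$ (Artmann, Weismantel and Zenklusen [1]), while their complexity is open for each $\Delta\ge3$ (see [14]).

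We show that no such bound exists, and we determine the order of growth for $\Delta=2$. We first prove (Theorem 2) that a matrix with $\Delta\le2$ has Chvátal rank at most $\rho(n)+2$, where $\rho(n)$ is the largest Chvátal rank of a polytope in $[0,1]^n$. Eisenbrand and Schulz [13] showed that $\rho(n)=O(n^2\log n)$, and a recent preprint of Del Pia [11] shows that $\rho(n)=O(n^2)$. We then construct (Theorem 8) matrices with $\Delta=2$ and Chvátal rank $\Omega(n^2)$. Thus the worst-case rank jumps from $0$ to $\Theta(n^2)$ as $\Delta$ goes from $1$ to $2$. For general $\Delta\ge 2$ we obtain the lower bound $\Omega(\sqrt\Delta\,n^2)$ (Corollary 9). Next (Theorem 10), we show that the bound of [6, Theorem 7] on the coefficients needed to describe integer hulls must be exponential in $n$, even for $\Delta=2$. Lastly (Theorem 11), we show that for each fixed $t$, linearly many rounds of $t$-dimensional lattice cuts can be necessary while $\Delta$ is bounded by a constant depending on $t$.

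Linear lower bounds on the Chvátal rank of combinatorial problems go back to Chvátal, Cook and Hartmann [3]. Rothvoß and Sanità [22] proved $\rho(n)=\Omega(n^2)$, using the convex hull of a knapsack polytope and one fractional point. Linear lower bounds for lattice cuts were given by Dash and Dubey [8]. These results do not keep the subdeterminants bounded, and we know of no earlier lower bound that grows with $n$ while $\Delta$ stays fixed.

All data in this paper are rational. We write $\Delta(A)$ for the largest absolute value of a subdeterminant of $A$, $\chi^X$ for the incidence vector of a set $X$, and $w(X)$ for $\sum_{v\in X}w_v$. The convex hull of the integral points of a polyhedron $P$ is $P_I$. If $a$ is integral and $ax\le\beta$ holds on $P$, then $ax\le\lfloor\beta\rfloor$ is a *Chvátal cut*. These cuts define the closure $P'$, whose iterates are denoted by $P^{(k)}$. The *Chvátal rank* of $P$ is the least $k$ with $P^{(k)}=P_I$. Following [6], the Chvátal rank of a matrix $A$ is the largest Chvátal rank of $\{x:Ax\le b\}$ over all integral $b$.

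We use two results of Schrijver [23]: $P'$ is a polyhedron, and $P'\cap F\subseteq F'$ for each face $F$ of $P$. Also, if $\varphi$ is an affine map with integral coefficients, then Chvátal cuts pull back under $\varphi$, so that

$$\varphi(P)\subseteq Q\quad\text{implies}\quad\varphi(P^{(k)})\subseteq Q^{(k)}\ \text{ for all }k. \tag{1}$$

Other standard facts about polyhedra can be found in [24].

## 2. An upper bound for subdeterminants at most two

We start with a lemma that passes from the unit cube to the nonnegative orthant. For $X\subseteq[0,1]^n$ let $X^\uparrow=X+\mathbb R^n_+$, and call $X$ *monotone* if $X^\uparrow\cap[0,1]^n=X$.

**Lemma 1.** *If $X\subseteq[0,1]^n$ is a monotone polytope, then $X'$ is monotone and $(X^\uparrow)'=(X')^\uparrow$.*

**Proof.** The set $(X^\uparrow)'$ contains $X'$ and is closed under adding nonnegative vectors. So it contains $(X')^\uparrow$.

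Conversely, let $s\in(X^\uparrow)'$ and put $\bar s_i=\min\{s_i,1\}$. Let $ax\ge\beta$ be valid for $X$, with $a$ integral, and let $J=\{i:a_i<0\text{ or }s_i>1\}$. Raising the coordinates in $J$ to $1$ maps $X$ into itself. Hence $\sum_{i\notin J}a_ix_i\ge\beta-a(J)$ is valid for $X$. Its coefficients are nonnegative, so it is also valid for $X^\uparrow$. Therefore

$$a\bar s\ \ge\ \sum_{i\notin J}a_is_i+a(J)\ \ge\ \lceil\beta\rceil .$$

Thus $\bar s\in X'$ and $s\in(X')^\uparrow$. If $s\in[0,1]^n$ then $s=\bar s$, which shows that $X'$ is monotone. □

The description of the cone at a fractional vertex in the next proof is due to Veselov and Chirkov [26]. We include the short argument.

**Theorem 2.** *An integral matrix $A$ with $n$ columns and $\Delta(A)\le2$ has Chvátal rank at most $\rho(n)+2$. The same holds if $A$ has rank $n$ and only its $n\times n$ subdeterminants are assumed to be at most $2$ in absolute value.*

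**Proof.** Suppose $A$ has rank $k$, where $0<k<n$. Unimodular column operations bring $A$ to the form $(\tilde A\,|\,0)$, with $\tilde A$ having $k$ columns. They preserve the Chvátal rank and, for any $k$ rows, the g.c.d. of the $k\times k$ subdeterminants in those rows. Since $\rho$ is nondecreasing, it suffices to prove the second assertion. We may assume that $A$ has no zero row.

Let $b$ be integral and let $P=\{x:Ax\le b\}$ be nonempty. Let $c$ be a vector whose maximum over $P$ is finite, attained at a vertex $v$. We claim that each $x\in P^{(\rho(n)+2)}$ satisfies $cx\le c\bar x$ for some integral $\bar x\in P$. This proves the theorem: if $P_I=\emptyset$ take $c=0$, and otherwise use that $P_I$ and $P$ have the same recession cone. The claim is clear if $v$ is integral, so suppose it is not.

Let $A_0$ consist of the rows that are tight at $v$. Each nonsingular $n\times n$ submatrix $B$ of $A_0$ has determinant $\pm2$, since $v$ is fractional. So the lattice $B^{-1}\mathbb Z^n$ equals

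$$\Lambda=\mathbb Z^n\cup(v+\mathbb Z^n),$$

whichever $B$ is chosen. In particular $A_0h$ is integral for each $h\in\Lambda$. Call the vectors of $\mathbb Z^n$ *even* and the other vectors of $\Lambda$ *odd*. Then $v-h$ is integral exactly when $h$ is odd.

Let $C=\{h:A_0h\ge0\}$. A *generator* is the first nonzero point of $\Lambda$ on an extreme ray of $C$. Let $h$ be a generator. Take $n-1$ independent rows of $A_0$ that vanish on $h$, and any row of $A_0$ that does not. These form a matrix $B$ as above, and $h$ is a column of $B^{-1}$. Hence $A_0h$ is a $0/1$ vector, and by Cramer's rule $|a_ih|\le1$ for every row $a_i$ of $A$. This has two consequences.

(a) *If $h$ is an odd generator, then $v-h$ is an integral point of $P$.* The rows of $A_0$ are satisfied. For any other row, $a_i(v-h)$ is an integer smaller than $b_i+1$.

(b) *Each point of $\Lambda$ in a face of $C$ is a sum of generators lying in that face.* Indeed, from a nonzero point we can subtract a generator of the smallest face containing it without leaving that face, and this decreases the sum of the components of its image under $A_0$.

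By linear programming duality, $c=wB$ for some $w\ge0$ and some nonsingular $n\times n$ submatrix $B$ of $A_0$. The affine map $\varphi(x)=B(v-x)$ has integral coefficients, is nonnegative on $D=v-C$, and satisfies $cx=cv-w\varphi(x)$. Note that $P\subseteq D$.

Call $J\subseteq\{1,\dots,n\}$ a *transversal* if it meets the support of $Bh$ for every odd generator $h$. For a transversal $J$, the face

$$C_J=\{h\in C:(Bh)_i=0\text{ for all }i\in J\}$$

contains no odd generator. By (b) it contains no odd vector. Neither does its linear span, since adding a large multiple of the sum of the generators of $C_J$ moves any vector of the span into $C_J$. So the affine hull of $v-C_J$ has no integral point. Hence some integral linear form takes a constant nonintegral value on it [24, Corollary 4.1a], and $(v-C_J)'=\emptyset$. By Schrijver's result on faces, $D'$ misses $v-C_J$.

If there is no odd generator, then $J=\emptyset$ is a transversal, $D'=\emptyset$, and we are done. Otherwise, for each transversal $J$ the function $\sum_{i\in J}\varphi_i$ is positive on the polyhedron $D'$, and so is at least $1$ on $D^{(2)}$. Thus $\varphi(P^{(2)})\subseteq X^\uparrow$, where

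$$X=\{s\in[0,1]^n: s(J)\ge1\text{ for every transversal }J\}.$$

By (1) and Lemma 1, $\varphi(P^{(\rho(n)+2)})\subseteq(X_I)^\uparrow$.

The zero coordinates of a $0/1$ point $s\in X$ do not form a transversal. So $s\ge Bh$ for some odd generator $h$, and $ws\ge ch$. It follows that each $x\in P^{(\rho(n)+2)}$ satisfies $cx\le c(v-h)$ for some odd generator $h$. By (a), this proves the claim. □

**Remark.** If $P_I=\emptyset$, then by (a) there is no odd generator, and the proof gives $P'=\emptyset$. So for $\Delta(A)\le2$ a large rank can only come from a nonempty integer hull.

## 3. A family of polytopes

Our lower bounds all come from one construction. We encode a system of linear equations in three bipartite stable set problems on overlapping vertex sets, and let a few additional variables choose among the three. The idea of encoding arbitrary equations by superimposing totally unimodular systems appears in Itai [18] and in De Loera and Onn [10]. Here the superposition takes place in the normal vector of a face of the integer hull, so the constraint matrix keeps small subdeterminants.

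Fix $\ell\ge1$ and a string $r\in\{0,1\}^\ell$. Consider the following equations in the variables $p_0,\dots,p_\ell,q_0,\dots,q_\ell$:

$$q_{i-1}=q_i,\qquad p_{i-1}+p_{i-1}=p_i+r_iq_i\qquad(i=1,\dots,\ell),\qquad p_\ell=q_\ell. \tag{2}$$

The term $r_iq_i$ is omitted when $r_i=0$. Each variable occurs at most three times, and $q_0$ occurs once. The solutions are the multiples of a single positive vector with $q_0=1$. For an arbitrary vector $\xi=(p,q)$, let $\eta(\xi)$ be the sum, over the equations, of the absolute difference between the two sides.

We build a graph $H$ whose edges have colours $1,2,3$, read modulo $3$. There is one *node* for each variable and one for each equation. Give the occurrences of each variable distinct colours. For each occurrence, join the variable to the equation by a new path, called a *wire*, as follows. Let $c$ be the colour of the occurrence. Let $c'=1$ if the occurrence is on the left side of its equation, and $c'=2$ if it is on the right.

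- If $c'\ne c$, the wire has five edges, and we put $\theta=c'-c$.
- If $c'=c$, the wire has seven edges, and we put $\theta=1$.

Starting at the variable, the edges are coloured $c,\,c+\theta,\,c+2\theta,\dots$. In both cases the last edge has colour $c'$.

The graph $H$ is bipartite, with the variables in one class $U$ and the equations in the other class $W$. Its vertex set $V$ has at most $40\ell+15$ elements, and it has $O(\ell)$ edges.

Let $V_i$ be the set of vertices that meet an edge of colour $i$. The edges of colour $i$ partition $V_i$ into connected components, which we call *blocks*. A block is a single edge, or a path with two edges centred at an equation. Its *sides* are its intersections with $U$ and $W$. For a block $C$ and a vector $a\in\mathbb R^V$ put

$$\delta_C=\chi^{C\cap U}-\chi^{C\cap W},\qquad \sigma(a)=\sum_C|a\delta_C|,$$

where the sum is over the blocks of all three colours.

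Define a positive vector $w\in\mathbb R^V$ from the solution of (2) with $q_0=1$. A variable and the inner vertices of its wires receive the value of that variable. An equation receives the common value of its two sides. Then $w\delta_C=0$ for every block $C$.

**Lemma 3.** *Let $a\in\mathbb Z^V$, and let $\xi$ be its restriction to the variables. Then $\eta(\xi)\le\sigma(a)$. If $\sigma(a)=0$, then $a=a_{q_0}w$. If moreover $r=0$ and $a\ne0$, then $|a_{q_0}|\ge2^\ell$.*

**Proof.** Each edge of a wire, except possibly the last, is a block by itself. The last edges of the wires on one side of an equation together form a block. By telescoping along the wires, the difference between the two sides of an equation at $\xi$ is a signed sum of the numbers $a\delta_C$, taken over the blocks on the wires of that equation. Each block belongs to just one equation, so $\eta(\xi)\le\sigma(a)$.

If $\sigma(a)=0$, then $\xi$ solves (2) and determines $a$ in the same way as for $w$. If $r=0$, every solution of (2) has $q_0=2^\ell p_0$. □

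Call a block *central* if it contains a node, and *plain* otherwise. A plain block is a single edge. Since wires have at least five edges, it has an end adjacent to no node. Fix such an end, and call it *safe*. We define two families of subsets of $V_i$, each member of which contains exactly one side of every block of colour $i$.

- A member of $\mathcal A_i$ takes from each central block the side without the node, and from each plain block either side.
- A member of $\mathcal B_i$ takes from each plain block the safe end, and from each central block either side.

**Lemma 4.** *All members of $\mathcal A_i$ and $\mathcal B_i$ are stable sets of $H$.*

**Proof.** They contain no edge of colour $i$. Consider an edge of another colour with both ends in $V_i$. If neither end were a node, the two neighbouring edges on its wire would both have colour $i$. But these two colours differ by $2\theta$. So the edge joins a node to an inner vertex $u$ of a wire. The other edge at $u$ has colour $i$ and is a plain block, and $u$ is not its safe end. A member of $\mathcal A_i$ omits the node, and a member of $\mathcal B_i$ omits $u$. □

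Now let $S\subseteq\mathbb R^d$, $d\ge2$, be a $d$-dimensional simplex whose only integral points are its vertices $s^0,\dots,s^d$. Let $\lambda_0(s),\dots,\lambda_d(s)$ be the barycentric coordinates of $s$. Let $K$ be a positive integer such that the affine functions $K\lambda_j$ have integral coefficients. Give $s^0$ colour $1$, give $s^1$ colour $2$, and give the other vertices colour $3$. Let $y_i(s)$ be the sum of the $\lambda_j(s)$ over the vertices of colour $i$.

We define $P=P(r,S,K)$ to be the set of all $(x,s)\in\mathbb R^V\times\mathbb R^d$ satisfying

$$\begin{aligned}
K\lambda_j(s)&\ge0 &&(j=0,\dots,d),\\
x_v&\ge0 &&(v\in V),\\
x_u+x_v&\le K &&(uv\text{ an edge of }H),\\
x_v+Ky_i(s)&\le K &&(i=1,2,3;\ v\notin V_i).
\end{aligned} \tag{3}$$

This system has integral data and $O(\ell+d)$ inequalities.

If $s^j$ has colour $i$, then by Lemma 4 the points $(K\chi^X,s^j)$ with $X\in\mathcal A_i$ are integral points of $P$. They are the vertices of an affine cube, whose edge vectors are $(K\delta_C,0)$ for the plain blocks $C$ of colour $i$. The same holds for $\mathcal B_i$ and the central blocks. In this way we obtain $N=2d+2$ cubes.

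Let $F\subseteq P_I$ be the convex hull of these cubes, and let $z$ be the average of their centres. Let $g$ be the vector with entry $K/N$ in the coordinate $q_0$ and zeros elsewhere.

**Lemma 5.**

(i) *The matrix $A$ of (3) has $\Delta(A)$ bounded by a function of $S$ and $K$ alone. If $S$ is the triangle with vertices $(0,0),(1,0),(0,1)$, then $\Delta(A)\le512K^2$.*

(ii) *For $0<\varepsilon\le1$, the point $z+\varepsilon g$ lies in $P$ but not in $P_I$.*

**Proof.** (i) Introduce $d+7$ auxiliary columns: one for each $K\lambda_j$, and two for each $Ky_i$. Of the two columns for $Ky_i$, use one in the inequalities with $v\in U$ and the other in those with $v\in W$. In terms of these columns, the matrix $M$ of (3) is the edge-vertex incidence matrix of a bipartite graph together with some signed unit rows. So $M$ is totally unimodular. We have

$$A=M\begin{pmatrix}I&0\\0&E\end{pmatrix},$$

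where the $d+7$ rows of $E$ are the linear parts of the auxiliary functions. The Cauchy–Binet expansion of a subdeterminant of $A$ has at most $2^{d+7}$ nonzero terms. Hence $\Delta(A)\le2^{d+7}\Delta(E)$. For the triangle, $\Delta(E)=K^2$.

(ii) The node $q_0$ lies on a single edge $q_0u$, say of colour $i$. The left side of $x_{q_0}+Ky_{i'}\le K$, for $i'\ne i$, vanishes on a cube that comes from $\mathcal A_i$. The left side of $x_{q_0}+x_u\le K$ vanishes on a cube of the colour missing at $u$. So each of these inequalities has slack at least $K/N$ at $z$. Hence $z+\varepsilon g\in P$.

Next let $(x,s)$ be an integral point of $P$. Then $s$ is a vertex of $S$, say of colour $i$, and $x$ vanishes outside $V_i$. Each block $C$ is a star whose centre has the same $w$-weight as its leaves together. So the edge inequalities give $\sum_{v\in C}w_vx_v\le Kw(C)/2$. Summing over the blocks of colour $i$, we find that

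$$wx\le\frac K2\sum_{i=1}^3w(V_i)\,y_i(s) \tag{4}$$

is valid for $P_I$. Equality holds in (4) on every cube, and hence at $z$. Since $w_{q_0}=1$, the point $z+\varepsilon g$ violates (4). □

## 4. Lower bounds on the Chvátal rank

Throughout this section $S$ is the triangle of Lemma 5(i), so $N=6$ and $K$ may be any positive integer. We first choose $r$ so that (2) has no good approximate solution of moderate size.

**Lemma 6.** *For $\ell\ge2048$ there is a string $r\in\{0,1\}^\ell$ for which no integral vector $\xi=(p,q)$ satisfies*

$$\eta(\xi)\le\ell/32\quad\text{and}\quad\ell\le q_0\le2^{\ell/32}. \tag{5}$$

**Proof.** We count the strings $r$ for which such a $\xi$ exists. Put

$$f_i=q_i-q_{i-1},\qquad e_i=2p_{i-1}-p_i-r_iq_i\qquad(i=1,\dots,\ell),\qquad e_0=p_\ell-q_\ell.$$

Then $\|(e,f)\|_1=\eta(\xi)$ and

$$p_0=\sum_{i=1}^\ell2^{-i}(r_iq_i+e_i)+2^{-\ell}(q_\ell+e_0). \tag{6}$$

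By (5), each $q_i$ is within $q_0/32$ of $q_0$. So (6) gives $|p_0|\le2q_0$, and there are at most $5\cdot2^{2\ell/32}$ choices for $(p_0,q_0)$.

The sum of $32^{-\|u\|_1}$ over all $u\in\mathbb Z^{2\ell+1}$ is $(33/31)^{2\ell+1}$, which is at most $2\cdot2^{6\ell/32}$. Each possible $(e,f)$ contributes at least $2^{-5\ell/32}$ to this sum. So there are at most $2\cdot2^{11\ell/32}$ choices for $(e,f)$.

These choices determine all the $q_i$, and by (6) they determine $\sum_i r_i2^{-i}q_i$. The $q_i$ are positive and any two have ratio less than $2$. So for even $i$, the number $2^{-i}q_i$ exceeds the sum of the numbers $2^{-j}q_j$ over even $j>i$. Thus the digits of $r$ with odd index determine those with even index, which leaves at most $2\cdot2^{\ell/2}$ strings.

Altogether we have counted at most $20\cdot2^{29\ell/32}<2^\ell$ strings. □

The next proof follows the plan of Rothvoß and Sanità [22], which builds on [3]. We track a fractional point moving along a segment towards the integer hull, and show that only a cut with large coefficients can move it. Such a cut cannot move it far.

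**Theorem 7.** *Let $\ell\ge2048$, let $r$ be as in Lemma 6, and let $P=P(r,S,K)$. For each $k\le K\ell^2/2^{16}$ there is an $\varepsilon>0$ with $z+\varepsilon g\in P^{(k)}$. In particular, the Chvátal rank of $P$ exceeds $K\ell^2/2^{16}$.*

**Proof.** Put $\gamma=384/(K\ell)$, so that $\gamma\le1/2$. We claim that if

$$\ell\,2^{-\ell/32}\le\varepsilon\le\frac1{2\ell} \tag{7}$$

and $z+\varepsilon g\in P^{(k)}$, then $z+(1-\gamma)\varepsilon g\in P^{(k+1)}$.

Let $a$ be an integral vector whose values on $P^{(k)}$ are at most $\beta$. Let $\sigma$ be the value of $\sigma(\cdot)$ on the part of $a$ indexed by $V$, and let $q=a_{q_0}$. Then $ag=Kq/6$. The maximum of $a$ over one of the six cubes exceeds its value at the centre by $\frac K2\sum|a\delta_C|$, summed over the blocks that give the edges of that cube. Each block occurs for exactly one cube. These maxima are attained at integral points of $P$, so they are at most $\lfloor\beta\rfloor$. Averaging them gives

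$$az+K\sigma/12\le\lfloor\beta\rfloor. \tag{8}$$

If $2\varepsilon q\le\sigma$, then (8) shows that $z+(1-\gamma)\varepsilon g$ satisfies the Chvátal cut of $a$.

So suppose $2\varepsilon q>\sigma$. Then $q\ge1$. We show that $\varepsilon q\ge\ell/64$. This is clear if $\sigma>\ell/32$. If $\sigma\le\ell/32$, then Lemmas 3 and 6 give $q<\ell$ or $q>2^{\ell/32}$.

If $q<\ell$, then $\sigma<2\varepsilon q<1$ by (7), so $\sigma=0$. Then (2) has an integral solution with $0<q_0<\ell$. Some multiple of it has $\ell\le q_0\le2\ell$, contrary to Lemma 6. Hence $q>2^{\ell/32}$, and (7) gives $\varepsilon q>\ell$.

In all cases, then, $\gamma\varepsilon\,ag=\gamma\varepsilon Kq/6\ge1$. Therefore

$$a\bigl(z+(1-\gamma)\varepsilon g\bigr)\le a(z+\varepsilon g)-1\le\beta-1\le\lfloor\beta\rfloor,$$

which proves the claim.

Let $\varepsilon_k=(1-\gamma)^k/(2\ell)$. We have $1-\gamma\ge2^{-2\gamma}$ and $2\ell^2\le2^{\ell/64}$. So for $k\le K\ell^2/2^{16}$,

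$$\varepsilon_k\ge\frac{2^{-\ell/64}}{2\ell}\ge\ell\,2^{-\ell/32}.$$

By Lemma 5(ii) and induction, $z+\varepsilon_kg$ lies in $P^{(k)}$ and not in $P_I$ for all these $k$. □

To bring the subdeterminants down to $2$, we replace the triangle $S$ by a triangle in a graph. For a graph $G$ without isolated vertices, let

$$\mathrm{FRAC}(G)=\{x\ge0:x_u+x_v\le1\text{ for each edge }uv\},$$

and let $\mathrm{STAB}(G)$ be its integer hull. The largest subdeterminant of this system is $2^\nu$, where $\nu$ is the largest number of vertex-disjoint odd cycles in $G$ [16].

Let $G=G(r)$ arise from $H$ by adding six vertices $u_1,u_2,u_3,\bar u_1,\bar u_2,\bar u_3$ and the following edges:

- $u_iu_j$ and $\bar u_iu_j$, for $i\ne j$;
- $u_iv$, for $v\in W\setminus V_i$;
- $\bar u_iv$, for $v\in U\setminus V_i$.

Without the three edges of the triangle $u_1u_2u_3$, the graph $G$ is bipartite, with classes $U\cup\{u_1,u_2,u_3\}$ and $W\cup\{\bar u_1,\bar u_2,\bar u_3\}$. So every odd cycle contains two of the vertices $u_1,u_2,u_3$, and $\nu=1$. The graph $G$ has at most $40\ell+21$ vertices and $O(\ell)$ edges.

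Take $K=1$. Let $\psi(x,s)$ be the vector that agrees with $x$ on $V$ and has the value $y_i(s)$ at both $u_i$ and $\bar u_i$. The map $\psi$ is affine and injective, has integral coefficients, and sends $P$ into $\mathrm{FRAC}(G)$. Moreover,

$$\psi(x,s)\in\mathrm{STAB}(G)\quad\text{implies}\quad(x,s)\in P_I. \tag{9}$$

To see this, note that $\psi(x,s)$ has sum $1$ on the triangle $u_1u_2u_3$ and on each triangle $\bar u_iu_ju_k$, where $\{i,j,k\}=\{1,2,3\}$. So if it lies in $\mathrm{STAB}(G)$, it is a convex combination of stable sets that meet all four triangles. Such a set contains $u_i$ and $\bar u_i$ for one value of $i$, contains no other new vertex, and avoids $V\setminus V_i$. Its incidence vector is therefore the image of an integral point of $P$.

**Theorem 8.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$ there is a graph $G$ with at most $n$ vertices and $O(n)$ edges, obtained by adding the three edges of a triangle to a bipartite graph, such that $\mathrm{FRAC}(G)$ has Chvátal rank at least $cn^2$. All subdeterminants of its constraint matrix are at most $2$ in absolute value.*

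**Proof.** Let $\ell=\lfloor(n-21)/40\rfloor$, and let $G=G(r)$ with $r$ as in Lemma 6. Let $k\le\ell^2/2^{16}$. By Theorem 7 and (1), some point $\psi(z+\varepsilon g)$ with $0<\varepsilon\le 1$ lies in $\mathrm{FRAC}(G)^{(k)}$. By Lemma 5(ii) and (9), it does not lie in $\mathrm{STAB}(G)$. □

Let $R(n,\Delta)$ denote the largest Chvátal rank of an integral matrix $A$ with $n$ columns and $\Delta(A)\le\Delta$. Thus $R(n,1)=0$.

**Corollary 9.** *We have $R(n,2)=\Theta(n^2)$. Moreover, there are absolute constants $c>0$ and $n_0$ such that $R(n,\Delta)\ge c\sqrt\Delta\,n^2$ for all $\Delta\ge2$ and $n\ge n_0$.*

**Proof.** Adjoining zero columns does not change the rank, so $R$ is nondecreasing in $n$. For $2\le\Delta<512$, the lower bound follows from Theorem 8. For $\Delta\ge512$, it follows from Theorem 7 and Lemma 5(i), with $K=\lfloor\sqrt{\Delta/512}\rfloor$. The upper bound for $\Delta=2$ follows from Theorem 2 and Del Pia's theorem [11] that $\rho(n)=O(n^2)$. □

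Wolsey [27] showed that the integer hulls of all polyhedra $\{x:Ax\le b\}$ with the same $A$ can be described using one integral matrix. By [6, Theorem 7], its entries can be taken to be at most $n^{2n}\Delta(A)^n$ in absolute value. The exponential dependence on $n$ is necessary as soon as $\Delta(A)=2$.

**Theorem 10.** *Let $r=0$, and let $n$ be the number of vertices of $G=G(r)$. If $\mathrm{STAB}(G)=\{x:Mx\le b\}$ with $M$ integral, then $M$ has an entry of absolute value at least $2^\ell\ge2^{(n-21)/40}$.*

**Proof.** The point $\psi(z)$ lies in $\mathrm{STAB}(G)$, and $\psi(z+\varepsilon g)$ does not for any $\varepsilon\in(0,1]$. So some inequality of $Mx\le b$ is tight at $\psi(z)$ and has a positive coefficient at $q_0$. Since $z$ is the average of the centres of the cubes, this inequality is tight on the image of every cube. Its coefficients on $V$ therefore form a nonzero vector $a$ with $\sigma(a)=0$. Now apply Lemma 3. □

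**Remarks.** (1) The graphs of Theorem 8 are simple in other respects. Deleting one edge of the triangle $u_1u_2u_3$ leaves a graph whose odd cycles all pass through one vertex. Such a graph has no odd $K_4$, so its rank is at most $1$ by [15]. One row of the matrix thus raises the rank from at most $1$ to $\Omega(n^2)$. Also, $G-\{u_1,u_2\}$ is bipartite, so two rounds of split cuts give $\mathrm{STAB}(G)$. Like every graph without two disjoint odd cycles, $G$ has an extended formulation of size $O(n^2)$ for its stable set polytope [5].

(2) Adjoining the rows of $-A$, $I$ and $-I$ to a nonzero integral matrix $A$ does not change $\Delta(A)$. Hence the order $\Theta(n^2)$ also holds for the strong Chvátal rank, defined in [6], of matrices with $\Delta(A)\le 2$.

(3) The string $r$ in Lemma 6 is found by counting, so the graphs of Theorem 8 are not explicit. Those of Theorem 10 are. We prove a matching upper bound only for $\Delta=2$. Without the preprint [11], Theorem 2 and [13] give $R(n,2)=O(n^2\log n)$.

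## 5. Split cuts and lattice cuts

Remark (1) suggests that a stronger closure might have rank bounded in terms of $\Delta(A)$. We rule this out for split cuts, and more generally for cuts that use the integrality of a fixed number of linear forms.

Following Dash, Günlük and Morán [9], the *$t$-dimensional lattice closure* of a convex set $Q\subseteq\mathbb R^n$ is

$$L_t(Q)=\bigcap_{\Pi\in\mathbb Z^{t\times n}}\operatorname{conv}\{x\in Q:\Pi x\in\mathbb Z^t\}.$$

Its iterates are denoted by $L_t^k(Q)$. The set $L_t(Q)$ satisfies all split cuts [7] and all $t$-branch split cuts [21] for $Q$. So a lower bound on the number of rounds of $L_t$ also applies to these cuts.

The *width* of a compact convex set in the direction $a$ is the difference between the maximum and the minimum of $a$ on the set. We need two known results.

- *The flatness theorem* (see [19]). For each $t$ there is a number $\omega(t)\ge1$ with the following property. If $t'\le t$, and a polytope in $\mathbb R^{t'}$ has width greater than $\omega(t)$ in every nonzero integral direction, then it contains an integral point.
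- *Wide empty simplices* (Kantor [20], Sebő [25]). For each number $\omega$ there is, in some dimension, a full-dimensional simplex with integral vertices and no other integral points, whose width exceeds $\omega$ in every nonzero integral direction.

The proof below shows that a pyramid over a wide base loses only a constant fraction of its height in each round. This mechanism underlies the mixed integer example of Cook, Kannan and Schrijver [7] and its later developments [2, 4, 21]. Here all variables are integral, and the system (2) makes the pyramid exponentially tall relative to the lattice without increasing the subdeterminants.

**Theorem 11.** *For each $t\ge1$ there are constants $\Delta_t$ and $c_t>0$ with the following property. For every sufficiently large $n$ there is a polytope $P=\{x:Ax\le b\}$ with at most $n$ variables, with $A$ and $b$ integral and $\Delta(A)\le\Delta_t$, such that $L_t^k(P)\ne P_I$ for all $k\le c_tn$.*

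**Proof.** Let $\omega=\omega(t)$. Choose a simplex $S$ as above, of width greater than $2\omega$ in every nonzero integral direction. Choose $K>2\omega$ so that the functions $K\lambda_j$ have integral coefficients. Then $S$, $K$, $d$ and $N$ depend only on $t$. Let $P=P(r,S,K)$ with $r=0$. By Lemma 5(i), its subdeterminants are bounded by a constant $\Delta_t$ independent of $\ell$.

We first observe that

$$z-\frac{f-z}{2N-1}\in F\qquad\text{for every }f\in F. \tag{10}$$

By convexity it suffices to check this when $f$ is a vertex of one of the cubes. The centre of that cube is the midpoint of $f$ and the opposite vertex. So $z=\frac1{2N}f+(1-\frac1{2N})f'$ for some $f'\in F$, and this $f'$ is the point in (10).

Let $\gamma=1/(4N+2)$. We claim that if $\varepsilon\ge2N\,2^{-\ell}$ and $z+\varepsilon g\in L_t^k(P)$, then $z+\gamma\varepsilon g\in L_t^{k+1}(P)$. Consider the polytope

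$$Y=\bigl\{z+\tfrac12(f-z)+\mu\varepsilon g:\ f\in F,\ \tfrac14\le\mu\le\tfrac12\bigr\}.$$

It lies in the convex hull of $F$ and $z+\varepsilon g$, and hence in $L_t^k(P)$. Its width in a direction $a$ is half the width of $F$ plus $\varepsilon|ag|/4$. Let $a=(a^V,a^S)$ be integral and nonzero. There are three cases.

- If $\sigma(a^V)\ne0$, then $a$ changes by at least $K$ along an edge of some cube. So $Y$ has width at least $K/2$.
- If $\sigma(a^V)=0$ and $a^V\ne0$, then $|a_{q_0}|\ge2^\ell$ by Lemma 3. So $\varepsilon|ag|/4\ge\varepsilon K2^\ell/(4N)\ge K/2$.
- If $a^V=0$, then the width of $F$ equals the width of $S$ in the direction $a^S$, which exceeds $2\omega$.

Thus $Y$ has width greater than $\omega$ in every nonzero integral direction.

Now let $\Pi$ be a nonzero integral matrix with $t$ rows. Replacing its rows by a basis of the lattice they generate does not change the condition that $\Pi x$ be integral. So we may assume that it has $t'\le t$ linearly independent rows. Then $\Pi Y$ has width greater than $\omega$ in every nonzero integral direction of $\mathbb R^{t'}$. By the flatness theorem, there is a point

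$$\bar y=z+\tfrac12(f-z)+\mu\varepsilon g\in Y$$

with $\Pi\bar y$ integral.

The set $\operatorname{conv}\{x\in L_t^k(P):\Pi x\text{ integral}\}$ contains $\bar y$. It also contains $F$, since $F$ is a convex hull of integral points of $P$. Let $f'\in F$ be the point in (10). Then the set contains

$$\frac2{2N+1}\,\bar y+\frac{2N-1}{2N+1}\,f'=z+\frac{2\mu}{2N+1}\,\varepsilon g.$$

It contains $z$ as well, and $2\mu/(2N+1)\ge\gamma$. So it contains $z+\gamma\varepsilon g$. As $\Pi$ was arbitrary, the claim follows.

By Lemma 5(ii), $z+g\in P$. By the claim and induction, $z+\gamma^kg\in L_t^k(P)$ for all $k\le\ell/\log_2(4N+2)$. None of these points lies in $P_I$. Since $P$ has at most $40\ell+15+d$ variables, the theorem follows. □

**Remarks.** (1) The constant $\Delta_t$ depends on $t$. In particular, Theorem 11 does not decide whether the split rank is bounded for $\Delta(A)=2$.

(2) Fixing $s$ at a vertex of $S$ turns (3) into a totally unimodular system. So for fixed $t$, the integer programs of Theorem 11 are solved by $d+1$ linear programs. Our results therefore do not refute polynomial solvability for bounded subdeterminants. They show that it cannot be obtained from any bound, independent of the dimension, on the number of rounds of Chvátal cuts, split cuts, or lattice cuts of one fixed dimension.
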